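# Choice-Based Airline Schedule Design and Fleet Assignment: An Itinerary-Based Reformulation with an Optimal-Order Guarantee for One-Stop Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the trade-off between size and strength in formulations of airline schedule design and fleet assignment, under general attraction demand with disjoint markets. Yan, Barnhart and Vaze ordered a family of subnetwork relaxations whose strongest member enumerates all fleeting decisions. They did not bound how much the smaller members lose, and we show that the loss can be unbounded.

We give an exact formulation that is at least as strong as any prescribed member of their family. It adds polynomially many variables and constraints when itineraries have a bounded number of legs. Even without composite subnetworks, its bound is at most the fully enumerated bound with fares multiplied by a factor $\alpha$. Let $n$ be the number of legs and $\sigma$ the largest recapture share, which under logit demand is the largest market share. Then $\alpha=1+\sigma$ for nonstop itineraries, and $\alpha=O(\log n/\log\log n+(1-\sigma)^{-1/2})$ for itineraries with at most two legs.

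For $(1-\sigma)^{-1}\le n^{1/50}$, we prove that the second order is worst-case optimal among all polynomial-size linear relaxations whose feasible region does not depend on fares. With three-leg itineraries, such relaxations can require a factor $\Omega(n^{1/100})$, even under independent demand.

*Key words*: Airline, Fleet Assignment, Passenger Choice, Composite Variables, Extended Formulations

## 1. Introduction

An airline's revenue depends jointly on the capacities of many flights. Connecting passengers need seats on several legs, and passengers turned away from one product may buy another. Linear relaxations of planning models misprice these effects, since a fraction of a large aircraft can carry passengers who could never travel together under an integral plan.

Yan, Barnhart and Vaze (2022) address this difficulty by partitioning the flights into subnetworks and splitting fares among them. In selected subnetworks they enumerate all fleeting decisions with composite variables. Their Theorem 1 says that the relaxation tightens as more subnetworks are enumerated. The strongest possible choice treats the whole network as one subnetwork and has exponential size. We call its value the *ideal composite bound*. Their theorem leaves open how close a tractable formulation can come to this bound.

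We answer this question, up to constants, for one-stop networks. Our contributions are as follows.

- *A stronger, exact formulation.* We enumerate fleeting decisions along itineraries and tie them together leg by leg. The result dominates both the nominal model and the mixed formulation of Yan et al. Its integer optimum has none of the error caused by fare splitting (Theorem 1(i)–(ii)).
- *A reverse inequality.* The new bound is at most the ideal composite bound with fares scaled by $\alpha$. For itineraries with at most two legs, $\alpha$ is independent of capacities and of the number of fleet types (Theorem 1(iii)). No subnetwork formulation short of full enumeration has such a guarantee (Proposition 1).
- *Matching lower bounds.* In the range of recapture shares stated in the abstract, no polynomial-size, fare-independent relaxation improves the order of our one-stop factor. A third leg makes the best factor polynomial in $n$ (Theorem 2). These bounds use no complexity assumption.

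The guarantees concern a scaling of fares. They are not ratios of profits, since the optimal profit can be zero. The one-stop constants are large, and we report no computational experiments.

Section 2 reviews earlier work, and Section 3 states the model. Section 4 presents the formulation and its analysis, Section 5 the lower bounds, and Section 6 the conclusions. Proofs are in Appendix A.

## 2. Related Literature

**Fleet Assignment Formulations.** Subnetwork composite variables were introduced by Barnhart et al. (2009). Yan et al. (2022) extended them to the sales-based linear program of Gallego et al. (2015). Sherali et al. (2010) derived valid inequalities for itinerary-based models with optional legs. Our constraints come from classical devices: strong linking inequalities (Magnanti and Wong 1984), disjunctive formulations (Balas 1979), and reformulation-linearization (Sherali and Adams 1990). Fischetti and Fischetti (2026) also use enumerated patterns as valid bounds within an exact model. Our contribution is the guarantee and its optimality, for which we know of no precedent in this model.

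**Rounding under Passenger Choice.** Goyal et al. (2023) obtain a ratio of one plus the purchase probability for sequential assortment selection. Ahmadnejadsaein and El Housni (2025) obtain a factor-two guarantee through the correlation gap of optimal logit revenue. Our nonstop bound is a close relative of these results. The connecting case uses contention resolution in the sense of Chekuri et al. (2014), but it requires a correlated rounding across many probability scales.

**Limits of Linear Programs.** We use the factorization method of Yannakakis (1991), in the approximate setting of Braun et al. (2015). Discarding peaked slack functions and planting a random instance are ideas of Chan et al. (2016). Lee et al. (2015) applied them to unique games, and our second hard network follows that approach. Much larger size bounds are known for constant-factor approximation of other problems (Kothari et al. 2022; arXiv:2612.35578). Here the task is to find the exact growth rate of the factor at polynomial size.

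Our first hard network borrows the geometric scales used for unique coverage (Demaine et al. 2008, Guruswami and Lee 2015). It also uses the lines-and-points encoding from low-degree testing (Rubinfeld and Sudan 1996). Bhaskara et al. (2012) earlier used random constraints built from algebraic codes to obtain hierarchy gaps.

## 3. The Planning Model

Let $\mathcal L$ be a set of $n\ge2$ legs and $\mathcal F$ the set of fleet types. The option set $\mathcal A(l)$ of leg $l$ contains its compatible fleet types. If $l$ is optional, it also contains a cancellation option of zero capacity and cost. Option $f$ has capacity $\mathrm{CAP}_f$.

An *assignment* is a vector $x\ge0$ with $\sum_{f\in\mathcal A(l)}x_{l,f}=1$ for every $l$. Its operating cost is $c\cdot x$. Let $\mathcal X$ be the polytope of assignments that can be extended to satisfy aircraft flow balance and availability. We assume that it contains a binary point.

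Each product $p\in\mathcal P$ has a fare $h_p\ge0$ and uses a nonempty set of legs, its *itinerary*. Let $\mathcal I$ be the set of itineraries and $d$ their largest cardinality. The products are partitioned into markets $\mathcal P(m)$. Market $m$ has demand $\Lambda_m>0$ and outside attractiveness $w_m>0$. Product $p$ has attractiveness $w_p>0$ and shadow attractiveness $\tilde w_p\in[0,w_p]$. For $p\in\mathcal P(m)$, put

$$
D_p=\frac{\Lambda_mw_p}{w_m+\sum_{p'\in\mathcal P(m)}\tilde w_{p'}},\qquad
\phi_m(s)=\frac1{\Lambda_m}\sum_{p'\in\mathcal P(m)}\Big(1-\frac{\tilde w_{p'}}{w_{p'}}\Big)s_{p'} .
$$

Eliminating outside sales from the sales-based linear program leaves the demand polytope

$$
\mathcal D=\{s\ge0:\ s_p/D_p+\phi_m(s)\le1\ \text{ for all } m,\ p\in\mathcal P(m)\}.
$$

This set is down-closed. Write $\mathcal D(a)=\{s\in\mathcal D:\sum_ps_p\le a\}$. Define the *recapture share* $\sigma$ and the parameter $\beta$ by

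$$
\sigma=\max_m\frac{\sum_{p\in\mathcal P(m)}(w_p-\tilde w_p)}{w_m+\sum_{p\in\mathcal P(m)}w_p},\qquad \beta=\frac1{1-\sigma}.
$$

Independent demand ($\tilde w=w$) has $\sigma=0$. Under multinomial logit demand ($\tilde w=0$), $\sigma$ is the largest unconstrained market share. The fraction for market $m$ equals $\phi_m(D)/(1+\phi_m(D))$. Also, $s\in\mathcal D$ implies $\phi_m(s)\le\phi_m(D)(1-\phi_m(s))$. Hence

$$
\phi_m(D)\le\beta-1,\qquad \phi_m(s)\le\sigma\quad\text{for } s\in\mathcal D. \tag{1}
$$

Let $\mathrm{load}_l(s)$ be the total sales of products that use leg $l$, and let

$$
\mathcal K_0=\Big\{(x,s):\ x\text{ is an assignment},\ s\in\mathcal D,\ \mathrm{load}_l(s)\le\sum_f\mathrm{CAP}_fx_{l,f}\ \ \forall l\Big\}.
$$

The nominal model CSD-FAM maximizes $h\cdot s-c\cdot x$ over $(x,s)\in\mathcal K_0$ with $x\in\mathcal X$ binary. We denote its value by $V_{\rm CSD}$. A tilde always denotes the value of a continuous relaxation.

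## 4. An Itinerary-Based Reformulation

### 4.1. Subnetwork Relaxations and the Ideal Bound

We first recall the formulation of Yan et al. Let $\Pi=\{\mathcal L^1,\mathcal L^2,\dots\}$ be a partition of $\mathcal L$, split into two groups $\Pi_c$ and $\Pi_t$. Local fare vectors $h^k\ge0$ sum to $h$, and $h^k$ vanishes on products that use no leg of $\mathcal L^k$. Let $x^k$ agree with $x$ on $\mathcal L^k$ and give every other leg its largest option. Define

$$
r_k(x)=\max\{h^k\cdot s:(x^k,s)\in\mathcal K_0\}.
$$

Let $r_k^+(x)$ be the largest expected value of $r_k$ over distributions of binary decisions on $\mathcal L^k$ with marginals $x$. The probabilities of these decisions are the composite variables. The mixed formulation has relaxation value

$$
\tilde V_{\rm S}=\max_{x\in\mathcal X}\ \sum_{\mathcal L^k\in\Pi_c}r_k^+(x)+\sum_{\mathcal L^k\in\Pi_t}r_k(x)-c\cdot x .
$$

Theorem 1 of Yan et al. concerns a fixed partition and fixed local fares. It states that the integer value does not depend on the split, and that $\tilde V_{\rm S}$ is nonincreasing as $\Pi_c$ grows. That integer value can exceed $V_{\rm CSD}$.

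Let $\mathcal S$ be the set of points of $\mathcal K_0$ with $x$ binary, and let $\mathcal C=\operatorname{conv}\mathcal S$. Taking $\Pi=\Pi_c=\{\mathcal L\}$ gives the ideal composite bound

$$
\tilde V^\star(h)=\max\{h\cdot s-c\cdot x:\ x\in\mathcal X,\ (x,s)\in\mathcal C\}.
$$

**Definition 1 (Size and Factor).** A *relaxation* is a polyhedron $\mathcal K\supseteq\mathcal C$ in $(x,s)$-space. Its *size* is the least number of inequalities describing a polyhedron that projects onto it. It has *factor* $\alpha\ge1$ if $(x,s)\in\mathcal K$ implies $(x,s/\alpha)\in\mathcal C$.

A relaxation with factor $\alpha$ overestimates the ideal composite revenue by at most that factor, at every assignment and for every fare vector.

### 4.2. The Formulation

For an itinerary $i$ and a choice of options $j\in\prod_{l\in i}\mathcal A(l)$, introduce a weight $\omega_{i,j}\ge0$. Also introduce a sales vector $s^{i,j}$ supported on the products with itinerary $i$. Let $\mathcal K_{\rm I}$ consist of the pairs $(x,s)$, with $x$ an assignment, for which the following system is feasible:

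$$
\sum_{j:\,j_l=f}\omega_{i,j}=x_{l,f}\qquad \forall i,\ l\in i,\ f\in\mathcal A(l), \tag{2}
$$

$$
s^{i,j}\in\omega_{i,j}\,\mathcal D\big(\min_{l\in i}\mathrm{CAP}_{j_l}\big)\qquad\forall i,j, \tag{3}
$$

$$
\sum_{i\ni l}\ \sum_{j:\,j_l=f}s^{i,j}\in x_{l,f}\,\mathcal D(\mathrm{CAP}_f)\qquad\forall l,\ f\in\mathcal A(l), \tag{4}
$$

$$
s=\sum_{i,j}s^{i,j}\in\mathcal D. \tag{5}
$$

These conditions are linear. For example, $y\in\omega\mathcal D(a)$ means $y\ge0$, $y_p/D_p+\phi_m(y)\le\omega$ and $\sum_py_p\le a\omega$. Demand constraints for products outside the support are redundant. The system therefore has $O\big(d(|\mathcal F|+1)^d|\mathcal P|+n|\mathcal F|\big)$ variables and constraints.

Our formulation is

$$
\text{(I-CSD-FAM)}\qquad V_{\rm I}=\max\ \big\{h\cdot s-c\cdot x:\ x\in\mathcal X\text{ binary},\ (x,s)\in\mathcal K_{\rm I},\ \ h^k\cdot s\le r_k^+(x)\ \ \forall\mathcal L^k\in\Pi_c\big\}.
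$$

The last constraints use the same composite variables as the mixed formulation. They disappear when $\Pi_c=\emptyset$, and the formulation then has polynomial size for fixed $d$.

**Theorem 1.** *For every instance, partition, split and set of local fare vectors, the following hold.*

*(i) $V_{\rm I}=V_{\rm CSD}$.*

*(ii) $\tilde V^\star(h)\le\tilde V_{\rm I}\le\min\{\tilde V_{\rm CSD},\tilde V_{\rm S}\}$, and $\tilde V_{\rm I}$ is nonincreasing as $\Pi_c$ grows.*

*(iii) $\mathcal K_{\rm I}$ has factor $\alpha$, and consequently $\tilde V_{\rm I}\le\tilde V^\star(\alpha h)$, where*

$$
\alpha=\begin{cases}1+\sigma,& d=1,\\[2pt] 4+372\sqrt\beta+\dfrac{80\ln n}{\ln(2\ln n)},& d=2,\\[6pt] n^d,& d\ge3.\end{cases}
$$

Part (ii) extends the chain of inequalities of Yan et al. by a stronger bound. Part (iii) closes the chain from the other side. No better choice of partition or fare split could replace it, as the next result shows.

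**Proposition 1.** *For every $n\ge2$ and $\alpha\ge1$ there is an instance with $d=2$, $\sigma=0$ and $n$ passenger-carrying legs in which $\tilde V_{\rm I}=\tilde V^\star(\alpha h)=0$. In this instance, $\tilde V_{\rm S}\ge1/2$ for every partition, split and set of local fares, unless all $n$ legs lie in one subnetwork of $\Pi_c$.*

### 4.3. Analysis of the Factor

Fix $(x,s)\in\mathcal K_{\rm I}$ and a solution of (2)–(5). The set $\mathcal C(x)=\{y:(x,y)\in\mathcal C\}$ is a down-closed polytope containing $0$. We split $s$ into parts and place each part in a multiple of $\mathcal C(x)$. The multiples then add.

**Proposition 2.** *The restriction of $s$ to nonstop products lies in $(1+\sigma)\mathcal C(x)$.*

To handle connections, divide $(0,1]$ for each leg $l$ into intervals of lengths $x_{l,f}$, in order of nonincreasing capacity. A *rank* $t\in(0,1]$ selects the option whose interval contains it. Its capacity $C_l(t)$ is nonincreasing in $t$.

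Let $i=\{u,v\}$ be an itinerary, and suppose that ranks $U$ and $V$ select options $f$ on $u$ and $f'$ on $v$. Put

$$
s_{uv}(U,V)=s_{vu}(V,U)=\frac{s^{i,(f,f')}}{x_{u,f}\,x_{v,f'}} .
$$

Put $s_{uv}=0$ if $\{u,v\}$ is not a two-leg itinerary. Summing over ordered pairs of legs, define the *band*

$$
s[g,g')=\sum_{(u,v)}\iint_{gV\le U<g'V}s_{uv}(U,V)\,dU\,dV .
$$

Then $s[1,\infty)$ is the restriction of $s$ to two-leg products. The following is the main step of the upper bound.

**Proposition 3.** *(a) $s[n,\infty)\in2\,\mathcal C(x)$.*

*(b) Let $1\le g<g'<\infty$ and $\epsilon=\min\{1,\sqrt{g/\beta}\}$. If $W>1$ and $W\ge\ln(Wg'/g)$, then*

$$
s[g,g')\in\frac{40W}{\epsilon\ln W}\,\mathcal C(x).
$$

For pure fleet assignment with comparable aircraft, a much smaller factor is available.

**Proposition 4.** *Suppose that all legs are mandatory and that the positive capacities available to each leg differ by a ratio of at most $\kappa>1$. Then $\mathcal K_0$, and hence $\mathcal K_{\rm I}$, has factor*

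$$
\frac{\kappa-1}{(d+1)(\kappa^{1/(d+1)}-1)} .
$$

*This constant is best possible for $\mathcal K_0$.*

For $\kappa=d=2$, the factor is below $1.283$.

## 5. Limits of Polynomial-Size Formulations

A relaxation in Definition 1 may be tailored in any way to the network, capacities and demand. It must, however, serve all fare vectors, as $\mathcal K_0$ and $\mathcal K_{\rm I}$ do.

**Theorem 2.** *For every integer $\Delta\ge1$ there is $c_\Delta>0$ such that the following hold for all sufficiently large $n$.*

*(i) For every $B\in[1,n^{1/50}]$ there is an instance with at most $n$ legs, $d=2$ and $\beta\le B$ on which every relaxation of size at most $n^\Delta$ and factor $\alpha$ satisfies*

$$
\alpha\ge c_\Delta\Big(\sqrt B+\frac{\ln n}{\ln\ln n}\Big).
$$

*(ii) There is an instance with at most $n$ legs, $d=3$ and $\sigma=0$ on which every such relaxation satisfies $\alpha\ge c_\Delta n^{1/100}$.*

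The instances have at most two fleet types and one product per itinerary, so $\mathcal K_{\rm I}$ has size polynomial in $n$ on them. The two theorems therefore determine the best worst-case factor at polynomial size.

| Legs per itinerary | Best factor |
|---|---|
| $d=1$ | at most $1+\sigma<2$ |
| $d=2$, with $\beta\le n^{1/50}$ | $\Theta(\sqrt\beta+\log n/\log\log n)$ |
| fixed $d\ge3$ | $n^{\Theta(1)}$, already for $\sigma=0$ |

Aircraft constraints offer no way around these bounds. Give each leg an optional, costless return leg with no products, and provide enough aircraft. Every assignment of the original legs then extends to a point of $\mathcal X$.

## 6. Concluding Remarks and Open Questions

For one-stop networks with $\beta\le n^{1/50}$, enumerating decisions along single itineraries already achieves the best order available to any polynomial-size, fare-independent relaxation.

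We have not determined the optimal constant for $d=1$ or the optimal exponent for $d\ge3$. Theorem 2 does not address formulations designed for one fixed fare vector. The hard networks are also far from real schedules, so the practical value of (2)–(5) remains to be measured.

## Appendix A: Proofs of Technical Results

### A.1. Results of Section 4

**Proof of Theorem 1.** Given a point of $\mathcal S$, put weight one on the chosen options of each itinerary, and let the corresponding $s^{i,j}$ be the restriction of $s$. Since $\mathcal D$ is down-closed, this solves (2)–(5). Conversely, summing the capacity inequalities in (4) over $f$ gives those of $\mathcal K_0$. Thus

$$
\mathcal C\subseteq\mathcal K_{\rm I}\subseteq\mathcal K_0 .
$$

If $(x,s)\in\mathcal K_0$, then $(x^k,s)\in\mathcal K_0$, so $h^k\cdot s\le r_k(x)$. Averaging this inequality over points of $\mathcal S$ shows that $h^k\cdot s\le r_k^+(x)$ on $\mathcal C$. These facts give (i) and $\tilde V^\star(h)\le\tilde V_{\rm I}\le\tilde V_{\rm CSD}$.

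Every feasible point of the relaxation of I-CSD-FAM satisfies

$$
h\cdot s=\sum_kh^k\cdot s\le\sum_{\mathcal L^k\in\Pi_c}r_k^+(x)+\sum_{\mathcal L^k\in\Pi_t}r_k(x),
$$

so $\tilde V_{\rm I}\le\tilde V_{\rm S}$. Enlarging $\Pi_c$ only adds constraints. This proves (ii).

For (iii), the case $d=1$ is Proposition 2.

For $d=2$, let $k_0=\lceil\log_2\beta\rceil$ and cover $s$ by the following parts.

- The nonstop products and the band $s[n,\infty)$ need a factor of at most $2$ each, by Propositions 2 and 3(a).
- For $0\le k<k_0$, apply Proposition 3(b) to $[2^k,2^{k+1})$ with $W=e$. These bands need a total of at most $40e\sqrt\beta\sum_{k\ge0}2^{-k/2}<372\sqrt\beta$.
- If $2^{k_0}<n$, apply Proposition 3(b) to $[2^{k_0},n)$ with $W=2\ln n$ and $\epsilon=1$. Its hypothesis holds because $2\ln n\le n$. This band needs $80\ln n/\ln(2\ln n)$.

The parts sum to at least $s$, and $\mathcal C(x)$ is convex and down-closed. The stated factor follows.

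For general $d$, fix an itinerary $i$. Draw its options from $\omega_{i,\cdot}$, draw the other legs from $x$, and sell $s^{i,j}/\omega_{i,j}$. By (2) and (3), $\sum_js^{i,j}\in\mathcal C(x)$. Now sum over the at most $n^d$ itineraries.

Finally, replacing $(x,s)$ by $(x,s/\alpha)\in\mathcal C$ and $h$ by $\alpha h$ preserves the objective. Hence $\tilde V_{\rm I}\le\tilde V^\star(\alpha h)$. ∎

**Proof of Proposition 1.** Let $M=2\alpha n$. An optional inbound leg $v$ has capacity $M$ and cost $\alpha n$. Each of $n-1$ mandatory outbound legs $u$ has a small option, with capacity $1$ and cost $0$, and a large option, with capacity $M$ and cost $\alpha M$. Each itinerary $\{v,u\}$ has one product, with fare $1$ and independent demand $M$. Make the aircraft constraints redundant with return legs, as in Section 5.

Write $x_v$ for the weight of flying $v$. By (2) and (3), the sales on $\{v,u\}$ are at most $x_v+Mx_{u,\mathrm{large}}$. Hence $\alpha h\cdot s\le c\cdot x$ on $\mathcal K_{\rm I}\supseteq\mathcal C$. Cancelling $v$ and choosing all small options gives profit zero. Thus $\tilde V_{\rm I}=\tilde V^\star(\alpha h)=0$.

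For the mixed formulation, take $x_v=1/M$ and all outbound legs small. The cost is $1/2$. Choose $u$ that does not share a subnetwork of $\Pi_c$ with $v$, and let $p$ be its product. Each subnetwork containing $u$ or $v$ can sell one unit of $p$ on average:

- A subnetwork in $\Pi_t$ sees capacity at least $1$ on both legs.
- A composite subnetwork containing $u$ treats $v$ as flown.
- A composite subnetwork containing $v$ treats $u$ as large, so it sells $M$ units with probability $1/M$.

The local fares of $p$ sum to $1$. Therefore $\tilde V_{\rm S}\ge1/2$. ∎

**Proof of Proposition 2.** Draw the options independently with marginals $x$. If leg $l$ receives option $f$, it proposes $y^l=s^{\{l\},f}/x_{l,f}\in\mathcal D(\mathrm{CAP}_f)$, or zero if it has no nonstop product. The expected total proposal is the nonstop part $s'$ of $s$.

Fix any fares $h\ge0$ and a market $m$. Let $a_l$ be the revenue of $y^l$ in this market, and let $\phi_l=\phi_m(y^l)\le\sigma<1$. Let $z\ge0$ be the unique solution of

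$$
z=\sum_le_l,\qquad e_l=\frac{(a_l-\phi_lz)_+}{1-\phi_l}.
$$

Put $H=\{l:e_l>0\}$ and $\theta=\big(1+\sum_{l\in H}\phi_l/(1-\phi_l)\big)^{-1}$. In market $m$, sell $\theta y^l/(1-\phi_l)$ for each $l\in H$.

Each multiplier $\theta/(1-\phi_l)$ is at most $1$, so capacities are respected. The sales have $\phi_m=1-\theta$, and product $p$ sells at most $\theta D_p$, so the demand constraints hold. The revenue is $\theta\sum_{l\in H}a_l/(1-\phi_l)=z$.

Let $z_{-l}$ solve the same equation with leg $l$ omitted. Then $z_{-l}\le z$. The summands are nonincreasing in $z$, so $z-e_l\le z_{-l}$. Consequently

$$
e_l=(1-\phi_l)e_l+\phi_le_l\ \ge\ a_l-\phi_l(z-e_l)\ \ge\ a_l-\phi_lz_{-l}.
$$

The variable $z_{-l}$ is independent of $\phi_l$. Summing and taking expectations gives

$$
\mathbb Ez\ge\sum_l\mathbb Ea_l-\phi_m(s')\,\mathbb Ez\ge\sum_l\mathbb Ea_l-\sigma\,\mathbb Ez .
$$

Summing over markets, $\max_{y\in\mathcal C(x)}h\cdot y\ge h\cdot s'/(1+\sigma)$ for every $h\ge0$. Since $\mathcal C(x)$ is a down-closed polytope, it contains $s'/(1+\sigma)$. ∎

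**Proof of Proposition 3.** A *plan* is a random experiment that gives ranks to some legs and outputs a vector $y\in\mathcal D$. The load of $y$ must be at most $C_l(t)$ on a leg $l$ of rank $t$, and zero on unranked legs.

Suppose that the rank of every leg has a sub-probability density bounded by $\zeta\ge1$. Then

$$
\mathbb Ey\in\zeta\,\mathcal C(x). \tag{6}
$$

To see this, run the plan with probability $1/\zeta$, and otherwise rank no leg and sell nothing. Every density is now at most $1$. Give unranked legs ranks from the residual densities, so that every rank is uniform. The result is a random point of $\mathcal S$ with mean $(x,\mathbb Ey/\zeta)$.

We use two further facts. By (2), (3) and the monotonicity of $C_u$,

$$
\int_t^1s_{uv}(U,V)\,dU\in\mathcal D(C_u(t)). \tag{7}
$$

By (4),

$$
\sum_u\int_0^1s_{uv}(U,V)\,dU\in\mathcal D(C_v(V)), \tag{8}
$$

and the same holds with the roles of $u$ and $v$ exchanged.

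*Part (a).* Choose a leg $v$ and a number $t\in(0,1]$, independently and uniformly. Give $v$ rank $t/n$ and every other leg rank $t$. Output

$$
y=\sum_u\int_t^1s_{uv}(U,t/n)\,dU .
$$

Each leg $u\neq v$ appears in only one term, so (7) and (8) show that this is a plan. Every rank has density at most $2$. Substituting $V=t/n$ gives $\mathbb Ey=s[n,\infty)$, and (6) applies.

*Part (b), Step 1: ranks.* Let $\pi(t)=\max\{\epsilon,t\}$ and $\psi(t)=t\pi(t)$. The function $\psi$ is an increasing bijection of $(0,1]$. Almost everywhere, $\psi'\ge\pi$ and $d\ln\psi/d\ln t\in\{1,2\}$.

Draw $t$ uniformly. Given $t$, treat the legs independently, writing $\pi=\pi(t)$ and $\psi=\psi(t)$:

- With probability $\pi/2$, a leg is a *leader* and has rank $\psi$.
- With density $1/(2Wt)$ on $(\psi/g',\min\{1,W\psi/g\}]$, it is a *follower* with that rank.
- Otherwise it is unranked.

The probability of being a follower is at most $\pi/(2g)$, so this is well defined.

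Leaders contribute at most $\pi/(2\psi')\le1/2$ to the density of a leg's rank. A follower can have rank $V$ only if $gV/W\le\psi(t)<g'V$. Followers therefore contribute at most $\ln(Wg'/g)/(2W)\le1/2$. Every rank has density at most $1$.

*Step 2: proposals.* A leader $u$ and a follower $v$ of rank $V$ propose

$$
y_{uv}=\int_0^1\mathbf 1\{\psi\le U\le W\psi,\ \ gV\le U<g'V\}\ s_{uv}(U,V)\,dU .
$$

Let $y$ be the sum of all proposals. The conditions in the indicator force $V$ into the follower range. Hence

$$
\mathbb E[y\mid t]=\frac{\pi}{4Wt}\sum_{(u,v)}\iint_{\substack{gV\le U<g'V\\ \psi\le U\le W\psi}}s_{uv}(U,V)\,dU\,dV. \tag{9}
$$

For fixed $U$, the integral of $dt/t$ over $\{t:U/W\le\psi(t)\le U\}$ is at least $\frac12\ln W$. Since $\pi\ge\epsilon$,

$$
\mathbb Ey\ge\frac{\epsilon\ln W}{8W}\,s[g,g'). \tag{10}
$$

We also claim that, for every $t$ and $m$,

$$
\mathbb E[\phi_m(y)\mid t]\le1/2. \tag{11}
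$$

If $t\ge\epsilon$, then $\pi=t$, so (9) gives $\mathbb E[y\mid t]\le s/(4W)$, and (1) applies. If $t<\epsilon$, a product is proposed with probability at most $2\cdot\frac\epsilon2\cdot\frac\epsilon{2g}\le\frac1{2\beta}$. By (7), the proposed amount is at most $D_p$. The bound $\phi_m(D)\le\beta$ then gives (11).

*Step 3: feasible sales.* For a proposed product $p$ in market $m$ with leader $u$, sell

$$
\hat y_p=\frac{y_p}{\Theta_p},\qquad \Theta_p=1+\phi_m(y)+\frac{\mathrm{load}_u(y)}{C_u(\psi)} .
$$

A leader of capacity zero makes no nonzero proposal, by (7).

Follower capacities hold by (8), and leader capacities hold by the last term of $\Theta_p$. Since $y_p\le D_p$,

$$
\frac{\hat y_p}{D_p}+\phi_m(\hat y)\le\frac{1+\phi_m(y)}{1+\phi_m(y)}=1 .
$$

Thus $\hat y$ is the output of a plan.

*Step 4: the loss from scaling.* Let $p$ have itinerary $\{u,v\}$. Condition on $t$, on $u$ being a leader, and on $v$ being a follower of rank $V$. This determines $y_p$. Divide the proposals into three groups.

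1. Proposals with follower $v$ sum to a vector in $\mathcal D$, by (8). Only $y_{uv}$ among them uses $u$, and (7) bounds its load. This group adds at most $2$ to $\Theta_p$.
2. Proposals with leader $u$ and another follower have expected sum at most
$$
\frac1{2Wt}\int_\psi^{\min\{1,W\psi\}}\sum_{v'}\int_0^1s_{uv'}(U,V')\,dV'\,dU .
$$
The outer interval has length at most $Wt$. By (8), this vector lies in $\frac12\mathcal D(C_u(\psi))$. This group adds at most $1$ in expectation.
3. The remaining proposals involve neither $u$ nor $v$. Given $t$, they are independent of the conditioning. They add at most $1/2$ in expectation, by (11).

The conditional mean of $\Theta_p$ is therefore below $5$. Jensen's inequality gives $\mathbb E\hat y\ge\mathbb Ey/5$. Combining this with (6) and (10) proves (b). ∎

**Proof of Proposition 4.** Let $(x,s)\in\mathcal K_0$, and put $f_l=C_l/\int_0^1C_l$. Give all legs the same uniform rank $t$. For a product $p$ with itinerary $i$, sell $s_p\min\{1,\min_{l\in i}f_l(t)\}$. These sales are feasible. It remains to bound $\int_0^1\min\{1,f_1,\dots,f_d\}\,dt$ from below, padding with constant functions $1$ if necessary.

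Each $f_l$ is a nonincreasing step function with mean $1$ whose values have ratio at most $\kappa$. It is therefore a convex combination of the functions

$$
g_a(t)=\frac{1+(\kappa-1)\mathbf 1\{t\le a\}}{1+(\kappa-1)a},\qquad a\in[0,1].
$$

By concavity, it suffices to take $f_k=g_{a_k}$ with $0=a_0\le a_1\le\dots\le a_{d+1}=1$. Put $\mu_k=1+(\kappa-1)a_k$. The minimum equals $1/\mu_k$ on $(a_k,a_{k+1}]$. By the arithmetic–geometric mean inequality, its integral satisfies

$$
\frac1{\kappa-1}\sum_{k=0}^d\Big(\frac{\mu_{k+1}}{\mu_k}-1\Big)\ge\frac{(d+1)(\kappa^{1/(d+1)}-1)}{\kappa-1}.
$$

For sharpness, take one product of independent demand $1$ on $d$ legs. Give these legs capacity functions $g_{a_k}$ with $\mu_k=\kappa^{k/(d+1)}$. Then $(x,1)\in\mathcal K_0$. Under any coupling of the legs, the probability that all capacities exceed a level is at most the smallest marginal probability. The common rank attains this bound at every level, so no coupling sells more. ∎

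### A.2. Results of Section 5

Throughout, $R=n^\Delta$, and $\mathcal K$ is a relaxation of size at most $R$ with factor $\alpha$. All legs are optional and have one compatible fleet type. Unmarked expectations refer to the uniform distribution on a finite set $\Omega$, and densities are taken relative to that distribution.

**Lemma 1.** *Fix a point of $\mathcal K$ for each element of $\Omega$. There is a list of at most $R$ probability distributions on $\Omega$ with the following property.*

*Let $Z\ge0$ be a function on $\Omega$ and $\Gamma$ a constant. Suppose that $\Gamma-Z$ gives the values, at the fixed points, of an affine function that is nonnegative on $\mathcal K$. Let $\delta\ge0$ and $K>0$. If $\mathbb E_\nu Z\ge\mathbb EZ-\delta$ for every listed $\nu$ with density at most $K$, then*

$$
\operatorname{Var}Z\le\Gamma\,(\delta+R\,\mathbb EZ/K).
$$

*Proof.* Lift the fixed points to a polyhedron with at most $R$ inequalities that projects onto $\mathcal K$. Normalize each slack function that is not identically zero to a density $\varphi_r$, with distribution $\nu_r$. By Farkas' lemma,

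$$
\Gamma-Z=\lambda_0+\sum_r\lambda_r\varphi_r,\qquad\lambda\ge0 .
$$

It follows that $\sum_r\lambda_r\le\Gamma$ and $\lambda_r\max\varphi_r\le\Gamma$. Multiplying by $\mathbb EZ-Z$ and taking expectations gives

$$
\operatorname{Var}Z=\sum_r\lambda_r(\mathbb EZ-\mathbb E_{\nu_r}Z).
$$

The terms with $\max\varphi_r\le K$ total at most $\Gamma\delta$. Each other term is at most $\Gamma\,\mathbb EZ/K$. ∎

**Lemma 2.** *For large $n$ there is an instance with at most $n$ legs, $d=2$ and $\sigma=0$ on which $\alpha=\Omega_\Delta(\ln n/\ln\ln n)$.*

*Proof. Step 1: the network.* Let $b=40\Delta$. Take the largest integer $J$ for which $q=2^{6J}$ satisfies $q^{2b+6}\le n$. For large $n$, we have $n\le q^{2b+7}$ and $J=\Theta_\Delta(\log n)$.

In $\mathbb F_q^3$, each point lies on $Q=q^2+q+1$ lines, and there are $N=q^2Q\le2q^4$ lines. Write $[z]_j$ for the first $j$ coordinates of $z\in\mathbb F_q$ in a fixed basis over $\mathbb F_2$. The network has one hub.

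- There is an inbound leg $(i,a)$ for each line $i$ and each polynomial function $a$ of degree at most $2b$ on $i$. Its capacity is $Jq^2$.
- There is an outbound leg $(u,j,g,y)$ for each point $u$, each $j\in\{1,\dots,J\}$, each $g\in\mathbb F_q$ and each $y\in\{0,1\}^j$. Its capacity is $Q$.
- For each $(i,a)$, each $u\in i$, and each $j$ and $g$, a product of independent demand $1$ uses $(i,a)$ and $(u,j,g,[g\,a(u)]_j)$.

There are at most $Nq^{2b+1}+2^{J+1}q^4\le n$ legs.

Let $A$ contain each inbound leg independently with probability $\theta=q^{-5}$. Define three linear functions:

- $\rho(s)$ is the total load on the legs of $A$, divided by $Jq^4Q$.
- $\lambda(x)$ is the number of flown inbound legs, divided by $N$.
- $\mu(x)$ is the number of flown outbound legs, divided by $Jq^4$.

*Step 2: a valid inequality.* We show that, with probability $1-o(1)$, all points of $\mathcal S$ satisfy

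$$
J\rho(s)\le(\log_2J+7)\lambda(x)+\mu(x)+1. \tag{12}
$$

Let $\eta=2^{-2J}=q^{-1/3}$. Call $(i,a)$ *close* to a function $F:\mathbb F_q^3\to\mathbb F_q$ if $a$ and $F$ agree at more than $\eta q$ points of $i$.

Distinct polynomials on a line agree at no more than $2b$ points. If $2/\eta$ legs on one line were close to $F$, their agreement sets would cover more than $2q-4b/\eta^2\ge q$ points, which is impossible. Thus at most $2N/\eta$ legs are close to $F$.

The probability that at least $\eta N$ of these legs belong to $A$ is at most $(2e\theta/\eta^2)^{\eta N}\le2^{-\eta N}$. There are $q^{q^3}$ functions $F$, while $\eta N\ge q^{11/3}$. So, with probability $1-o(1)$, every $F$ has fewer than $\eta N$ close legs in $A$. Assume that this event holds.

Fix $(x,s)\in\mathcal S$. Let $f_u(z)$ be $1/Q$ times the number of flown legs $(i,a)\in A$ with $u\in i$ and $a(u)=z$. Put $\lambda_u=\sum_zf_u(z)$. The average of $\lambda_u$ over $u$ is at most $\lambda=\lambda(x)$.

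Choose $F(u)$ to maximize $f_u$. Counting agreements with $F$ separately for close legs and other legs gives

$$
\operatorname{avg}_uf_u(F(u))\le\eta(\lambda+1).
$$

Set $\gamma_u=\min\{2^J,J\sum_zf_u(z)^2\}$. If $\lambda_u>J2^J$, then $\gamma_u\le\lambda_u/J$. Otherwise $\gamma_u\le J^22^Jf_u(F(u))$. Since $J^3\le2^J$ for large $J$,

$$
\operatorname{avg}_u\gamma_u\le(2\lambda+1)/J. \tag{13}
$$

Now fix $(u,j,g)$, and put $f(y)=\sum_{z:[gz]_j=y}f_u(z)$. A flown leg $(u,j,g,y)$ carries at most $Q\min\{1,f(y)\}$ passengers from $A$. Moreover,

$$
\min\{1,f(y)\}\le1/J+\min\{1,f(y),Jf(y)^2\}.
$$

The terms $1/J$, summed over flown legs, contribute $\mu/J$ to $\rho$. The remaining terms, summed over $y$, are at most $\min\{2^j,\lambda_u,J\sum_yf(y)^2\}$.

For $z\ne z'$ and uniform $g$, the event $[gz]_j=[gz']_j$ has probability $2^{-j}$. Hence the average over $g$ of $\sum_yf(y)^2$ is at most $\lambda_u^22^{-j}+\sum_zf_u(z)^2$. By concavity, the average of the last minimum is at most

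$$
\min\{2^j,\lambda_u,J\lambda_u^22^{-j}\}+\gamma_u .
$$

Sum the first term over $j$. The indices with $2^j\le\lambda_u$ contribute at most $2\lambda_u$, and so do those with $2^j\ge J\lambda_u$. At most $\log_2J+1$ indices remain. The total is at most $(\log_2J+5)\lambda_u$. Averaging over $u$ and $j$ and using (13) proves (12).

*Step 3: test points.* Let $\Omega$ be the space of polynomials $P$ in three variables over $\mathbb F_q$ of total degree at most $2b$. For each $P$, fly the legs $(i,P|_i)$ and $(u,j,g,[gP(u)]_j)$. Sell one unit of every product on a flown inbound leg.

Every flown outbound leg carries exactly $Q$ passengers, so this is a point of $\mathcal S$. It has $\lambda=\mu=1$, and

$$
N\rho=Z(P):=|\{i:(i,P|_i)\in A\}|.
$$

Because $\mathcal K$ has factor $\alpha$, inequality (12) holds on $\mathcal K$ with its right side multiplied by $\alpha$. Lemma 1 therefore applies with

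$$
\Gamma=\alpha N(\log_2J+9)/J .
$$

Its list of distributions does not depend on $A$.

We need one algebraic fact: prescribed restrictions to any $b$ distinct lines occur with probability at most $q^{-b^2}$. To prove it, order the lines. For the $t$-th line, choose for each earlier line an affine function that vanishes on that line but not identically on the $t$-th. The multiples in $\Omega$ of their product vanish on all earlier lines. Their restrictions to the $t$-th line form a space of dimension $2b-t+2\ge b$. The joint restriction map thus has rank at least $b^2$.

*Step 4: choosing $A$.* Put $K=2RN$, and fix a listed distribution $\nu$ with density at most $K$. Let $\nu_{i,a}=\Pr_\nu[P|_i=a]$. Call $(i,a)$ *heavy* if $\nu_{i,a}>q^{-15}$. Each line has at most $q^{15}$ heavy legs.

Let $Y(P)$ count the heavy legs flown by $P$. By the algebraic fact,

$$
\Pr[Y\ge b]\le(Nq^{15})^bq^{-b^2}\le q^{-b(b-20)} .
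$$

We have $NK\le q^{\Delta(2b+7)+9}\le q^{b(b-20)}$. Therefore

$$
\mathbb E_\nu Y\le b+NK\Pr[Y\ge b]\le b+1 .
$$

Now $\mathbb E_\nu Z$ is at least the sum of $\nu_{i,a}$ over the non-heavy legs in $A$. Over the choice of $A$, this sum has mean at least $\theta(N-b-1)$. Its squared coefficients total at most $Nq^{-15}\le2q^{-11}$. By Hoeffding's inequality,

$$
\mathbb E_\nu Z\ge\theta(N-b-2)
$$

except with probability $e^{-q}$. The uniform distribution has no heavy legs, so the same argument gives $|\mathbb EZ-\theta N|\le\theta$ except with probability $2e^{-q}$.

Since $R=q^{O_\Delta(1)}$, some $A$ satisfies (12) and all these estimates. For this $A$, we may take $\delta=\theta(b+3)$, and $R\,\mathbb EZ/K\le\theta$. The variable $Z$ is integer-valued with $\theta N/2\le\mathbb EZ\le1/2$. Hence

$$
\operatorname{Var}Z\ge\mathbb EZ\,(1-\mathbb EZ)\ge\theta N/4 .
$$

Lemma 1 gives $N/4\le\Gamma(b+4)$, that is,

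$$
\alpha\ge\frac{J}{4(b+4)(\log_2J+9)} .\qquad\blacksquare
$$

**Lemma 3.** *For large $n$ and every integer $q\in[2,n^{1/50}]$, there are two instances with at most $n$ legs on which $\alpha=\Omega_\Delta(\sqrt q)$. One has $d=2$ and $\beta=q+1$. The other has $d=3$ and $\sigma=0$.*

*Proof. Step 1: the networks.* Let $G=q^2$. There are shifts $\tau_{ik}\in\mathbb Z_q$, for $1\le i,k\le G$, such that all subsets $S_i,S'_k\subseteq\mathbb Z_q$ satisfy

$$
\big|\{(i,k):(S_i+\tau_{ik})\cap S_k'\ne\emptyset\}\big|\le\frac G{2\sqrt q}\Big(\sum_i|S_i|+\sum_k|S'_k|\Big)+\frac{G^2}{\sqrt q}. \tag{14}
$$

Indeed, under independent uniform shifts, a pair is counted with probability at most

$$
\min\{1,|S_i||S_k'|/q\}\le\frac{|S_i|+|S_k'|}{2\sqrt q}.
$$

By Hoeffding's inequality, a given family of subsets violates (14) with probability at most $e^{-2q^3}$. There are only $2^{2q^3}$ families.

Take $G$ groups of origins and $G$ groups of destinations, each containing $M=\lfloor n^{1/3}\rfloor$ cities. Each city $v$ has $q$ legs $(v,a)$, $a\in\mathbb Z_q$, joining it to a hub. Their capacities are too large to bind.

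An origin $v$ in group $i$ and a destination $v'$ in group $k$ form a market with $q$ products. These products use the itineraries $\{(v,a),(v',a+\tau_{ik})\}$.

In the first instance, demand is multinomial logit with $w_p=w_m=1$ and $\Lambda_m=2$, so $\beta=q+1$. In the second, every product has independent demand $1$, and the hub is split in two. Each market has its own middle leg of capacity $1$, used by all its products.

Both instances have at most $2GMq+G^2M^2\le n$ legs. In both, a market sells at most $2$ units, and it can sell one unit whenever one of its itineraries is flown.

*Step 2: test points.* Let $\Omega$ consist of all labelings $(a_v)$ of the cities by $\mathbb Z_q$. Fly the legs $(v,a_v)$ and all middle legs. Call a market *served* if $a_{v'}-a_v=\tau_{ik}$, and sell one unit in each served market.

Select one city from each group. Let $Z$ count the served markets among the selected cities. On $\mathcal S$, the sales in these $G^2$ markets are at most twice the right side of (14), where the subsets record the flown legs of the selected cities. This is a linear inequality in $(x,s)$. At the test points, its right side equals $4G^2/\sqrt q$. Lemma 1 therefore applies with $\Gamma=4\alpha G^2/\sqrt q$.

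View the markets as edges between cities. Along any forest, the events of being served are independent, each with probability $1/q$. In particular they are pairwise independent, so

$$
\mathbb EZ=G^2/q,\qquad\operatorname{Var}Z\ge G^2/(2q).
$$

*Step 3: choosing the selection.* Put $K=RG^2$ and $\eta=q^{-5}$. Fix a listed $\nu$ with density at most $K$. Call a market *deficient* if it is served with $\nu$-probability below $1/q-\eta$.

For a forest of $t$ deficient markets, let $Y$ be $t/q$ minus the number of them that are served. Jensen's inequality and Hoeffding's lemma give

$$
\eta t\le\mathbb E_\nu Y\le\frac{\ln\mathbb E_\nu e^{4\eta Y}}{4\eta}\le\frac{\ln K+2\eta^2t}{4\eta}.
$$

Thus $t\le\ln K/(2\eta^2)$. Applying this to a spanning forest, at most $q^{10}\ln K\le n^{1/5}\ln K$ cities belong to deficient markets.

Let $b=8(\Delta+1)$. For large $n$, a uniformly random selection contains at least $b$ of these cities with probability at most

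$$
(n^{1/5}\ln K/M)^b\le n^{-\Delta-1}.
$$

By a union bound, some selection contains fewer than $b$ of them for every listed $\nu$ with density at most $K$. For each such $\nu$, fewer than $b^2$ selected markets are deficient. We may therefore take

$$
\delta=b^2/q+G^2\eta=(b^2+1)/q .
$$

Also, $R\,\mathbb EZ/K=1/q$. Lemma 1 gives $G^2/2\le\Gamma(b^2+2)$, so

$$
\alpha\ge\frac{\sqrt q}{8(b^2+2)} .\qquad\blacksquare
$$

**Proof of Theorem 2.** For (i), use Lemma 2 if $\sqrt B\le\ln n/\ln\ln n$. Otherwise use the first instance of Lemma 3 with $q=\lfloor B\rfloor-1\ge B/2$. In either case, the resulting bound is of the order of the larger of the two terms. For (ii), use the second instance of Lemma 3 with $q=\lfloor n^{1/50}\rfloor$. ∎
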